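\documentclass[a4paper]{amsart}
\usepackage{amssymb}

\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\Lyap}{\mathcal{L}}
\newcommand{\Block}{\mathcal{B}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A lower bound for implicit Physarum Dynamics]
{A Sharp Lower Bound for Implicit Physarum Dynamics with the Newton
Positivity Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the worst-case cost of the backward Euler--Newton
discretization of Physarum Dynamics proposed by Facca, Cardin and
Putti for Basis Pursuit, assuming that each nonlinear system is solved
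exactly. The scheme starts Newton's method at the previous iterate and
accepts a step size only if a diagonal block of the Jacobian is
positive there. We construct planar transshipment problems with $O(d)$
edges, together with initial conductivities, in which every number has
$O(d^2)$ bits and every sequence of step sizes passing this test stays
below $150$ for $2^d$ steps, while the flux remains far from optimal.
The same holds if the first reduced Newton matrix of each step is only
required to be positive definite. For initial data that admit a unit
first step and whose relative entropy is at most the optimal cost, the
worst-case number of steps needed for relative cost error
$\varepsilon$ is therefore $\Theta(1/\varepsilon)$, even for the best
rule that obeys the test. Without the test,
$O(\log(1/\varepsilon))$ exactly solved steps suffice.
\end{abstract}

\maketitle

\section{Introduction}

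The slime mold \emph{Physarum polycephalum} finds short routes between
food sources by thickening the tubes that carry much flow and
abandoning the others. Tero, Kobayashi and Nakagaki~\cite{TKN} turned
this mechanism into differential equations on a graph. The equations
make sense for any matrix $A\in\mathbb{R}^{n\times m}$ of full row
rank, weights $w>0$ and forcing $f$. With $W=\diag(w)$,
$G=W^{-1}A^T$ and $C[\mu]=\diag(\mu)$, the \emph{Physarum Dynamics}
(PD) for the conductivity $\mu$, the potential $u$ and the flux $v$ is
\begin{equation}\label{eq:pd}
v=C[\mu]Gu,\qquad Av=f,\qquad \partial_t\mu=|v|-\mu,\qquad
\mu(0)=\mu^0>0 .
\end{equation}
In the long run PD solves the \emph{Basis Pursuit} problem
\begin{equation}\label{eq:bp}
\opt=\min\Big\{\|v\|_{1,w}:=\sum_e w_e|v_e|\ :\ Av=f\Big\},
\end{equation}
which is a transshipment problem when $A$ is the incidence matrix of a
connected graph with one row deleted. Convergence was proved
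in~\cite{BMV} for shortest paths and in~\cite{BBKKM} for general $A$.
The forward Euler scheme was related to reweighted least squares
in~\cite{SV}.

Forward Euler can lose positivity when the step exceeds one. To
escape such limits, Facca, Cardin and Putti~\cite{FCP} proposed
backward Euler with Newton's method started at the previous iterate.
They double the step whenever this passes a \emph{positivity test},
which guarantees a positive definite Newton matrix, and they report
that in practice the steps grow steadily. Facca and Benzi~\cite{FB}
use a similar test for a related gradient flow and observe between
$O(1)$ and $O(m^{0.36})$ linear solves on their test graphs. It is
natural to ask whether a better time-stepping strategy, as envisaged
in~\cite{FCP}, can turn such behavior into a worst-case guarantee.

Our first goal is to show that no strategy obeying the test can do so
for the scheme of~\cite{FCP}. We give planar networks and initial
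conductivities of polynomial encoding length on which \emph{every}
sequence of steps passing the test is bounded by an absolute constant
for exponentially many steps. The steps may be chosen with full
knowledge of the instance, and they may shrink or grow by arbitrary
factors. We assume throughout that the nonlinear systems are solved
exactly, and we charge only one unit for each time step.

Our second goal is to determine the loss exactly. For suitably
normalized initial data, a constant step reaches relative cost error
$\varepsilon$ in $\lceil1/\varepsilon\rceil$ steps. Our examples show
that adaptivity under the test improves this by at most a constant
factor.

The closest lower bound that we know is that of Becker et
al.~\cite{BBKKM} for explicit Euler applied to the directed dynamics.
With a fixed step $h$, the number of steps grows linearly in
$\opt/(h\Phi)$, where $\Phi$ is the cost gap between the optimum and
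the best non-optimal vertex. That bound combines a slow mode with a
prescribed step, which is the situation that implicit stepping is
meant to avoid. Here the bound on the step has to be produced by the
instance. Exponential lower bounds are also known for log-barrier path
following~\cite{ABGJ}, but they need data of exponential encoding
length. Our network nests bridges in order to double the frequency of
a flow, an idea that goes back to Zadeh's example for minimum cost
flow algorithms~\cite{Z}. Each bridge is wired as the full-wave
rectifier of circuit theory. The main work is to make the bridges
function, despite the memory of PD, for all bounded step sequences at
once, and to convert their output into a bound on the next step.

Section~\ref{sec:scheme} recalls the scheme, proves the upper bound
and states the lower bound. Section~\ref{sec:network} describes the
network, and Section~\ref{sec:analysis} analyzes the iterates on it.

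\section{From Physarum Dynamics to backward Euler}
\label{sec:scheme}

Write $g^k=Gu^k$ and $v^k=C[\mu^k]g^k$, where $u^k$ solves
$S[\mu^k]u^k=f$ with $S[\mu]=AC[\mu]G$. A backward Euler step of size
$\Delta_k>0$ asks for $\mu^{k+1}>0$ such that
\begin{equation}\label{eq:be}
(1+\Delta_k)\mu^{k+1}=\mu^k+\Delta_k|v^{k+1}| .
\end{equation}
We put $t_k=\Delta_0+\dots+\Delta_{k-1}$. Two equivalent forms
of~\eqref{eq:be} will be used constantly:
\begin{gather}
\label{eq:ratio}
\mu^k_e=\mu^{k+1}_e\big(1-\Delta_k(|g^{k+1}_e|-1)\big),\\
\label{eq:phi}
g_e^{k+1}=\varphi_{\mu^k_e}(v^{k+1}_e),\qquad
\varphi_\mu(v):=\frac{(1+\Delta_k)v}{\mu+\Delta_k|v|}.
\end{gather}
The function $\varphi_\mu$ is odd and strictly increasing. It
satisfies $\varphi_\mu(\mu)=1$ and
$|\varphi_\mu(v)-1|\le|v-\mu|/\mu$ for $v\ge0$.

In~\cite{FCP} Newton's method is started at $(u^k,\mu^k)$. At this
point the Jacobian has the diagonal block $D_2$, whose elimination
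gives the reduced matrix $M$:
\[
D_2=\diag\big(1-\Delta_k(|g^k|-1)\big),\qquad
M=S\big[(1+\Delta_k)D_2^{-1}\mu^k\big].
\]
The positivity test is $D_2>0$, that is,
\begin{equation}\label{eq:test}
\Delta_k\big(\|g^k\|_\infty-1\big)<1 .
\end{equation}
We call a run \emph{admissible} if~\eqref{eq:test} holds for all
$k\ge0$. By~\eqref{eq:ratio}, repeating the previous step always
passes the test. The \emph{doubling rule} takes $\Delta_0=1$, then
$\Delta_k=2\Delta_{k-1}$ if this passes the test and
$\Delta_k=\Delta_{k-1}$ otherwise. It is admissible when
$\|g^0\|_\infty<2$. Further reductions of a step, for example after a
failure inside the Newton loop, preserve admissibility.

The Lyapunov functional of~\cite{FCP} is
\[
\Lyap(\mu)=\sup_u\Big\{f^Tu-\tfrac12u^TS[\mu]u\Big\}+\tfrac12w^T\mu ,
\quad\text{so that}\quad
\Lyap(\mu^k)=\tfrac12\sum_ew_e\mu^k_e\big((g^k_e)^2+1\big).
\]
For a minimizer $v^*$ of~\eqref{eq:bp} and $\mu^*=|v^*|$, we also use
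the relative entropy
\[
H(\mu)=\sum_ew_e\big(\mu^*_e\log(\mu^*_e/\mu_e)-\mu^*_e+\mu_e\big)\ge0 .
\]
The update~\eqref{eq:ratio} has the form of the multiplier update in
Polyak's modified barrier method~\cite{P}. The following upper bound
is an adaptation of the standard entropy argument for such methods and
for mirror flows; see~\cite{PT} and~\cite[Theorem 4.2]{B}.

\begin{Prop}\label{prop:upper}
For all $\mu^k>0$ and $\Delta_k>0$, equation~\eqref{eq:be} has exactly
one positive solution. For every sequence of steps and every $k\ge1$,
\[
\|v^k\|_{1,w}-\opt\le\Lyap(\mu^k)-\opt\le H(\mu^0)/t_k .
\]
\end{Prop}

\begin{proof}
The equations~\eqref{eq:phi} are the Lagrange conditions for
minimizing the strictly convex and coercive function
$\sum_ew_e\int_0^{v_e}\varphi_{\mu^k_e}$ on $\{Av=f\}$. This gives
existence and uniqueness. The first inequality follows from
$2|g|\le g^2+1$.

Now omit the superscript $k+1$. Testing the supremum in
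$\Lyap(\mu^k)$ with $u$ and using~\eqref{eq:ratio}, we get
\[
\Lyap(\mu^k)-\Lyap(\mu)\ge
\tfrac12\sum_ew_e(\mu^k_e-\mu_e)(1-g_e^2)\ge0 .
\]
Moreover $\log(\mu_e/\mu^k_e)\ge\Delta_k(|g_e|-1)$ and
$\sum_ew_e\mu_e^*|g_e|\ge f^Tu=\sum_ew_e\mu_eg_e^2$. Hence
\[
H(\mu^k)-H(\mu)\ge
\Delta_k\Big(\sum_ew_e\mu_e(g_e^2+1-|g_e|)-\opt\Big)
\ge\Delta_k\big(\Lyap(\mu)-\opt\big).
\]
Sum over the steps and use the monotonicity of $\Lyap(\mu^k)$.
\end{proof}

Thus the scheme is fast whenever $t_k$ grows geometrically. Our main
result says that the test can prevent this.

\begin{Theo}\label{th:main}
For every sufficiently large integer $d$ there are a connected planar
graph with $O(d)$ edges and rational data $w>0$, $f$, $\mu^0>0$, with
$O(d^2)$ bits per entry, such that the following holds for every
minimizer $v^*$.
\begin{enumerate}
\item[(i)] $H(\mu^0)\le\opt$ and $\|g^0\|_\infty<2$.
\item[(ii)] Every admissible run of~\eqref{eq:be} from $\mu^0$
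satisfies, for $0\le k\le2^d$,
\[
\Delta_k<150,\qquad
\|v^k\|_{1,w}>(1+10^{-5}2^{-d})\,\opt,\qquad
\|v^k-v^*\|_{1,w}\ge0.9\,\opt .
\]
\item[(iii)] Every run in which the matrix $M$ at $(u^k,\mu^k)$ is
defined and positive definite for all $k$ is admissible.
\end{enumerate}
\end{Theo}

\begin{Corollary}\label{cor:tight}
Consider instances with $H(\mu^0)\le\opt$ and $\|g^0\|_\infty<2$, and
the target $\|v^k\|_{1,w}\le(1+\varepsilon)\opt$. The doubling rule
and the constant step $\Delta_k=1$ both reach it within
$\lceil1/\varepsilon\rceil$ steps. For every small $\varepsilon$ there
is such an instance, planar and with $O(\log(1/\varepsilon))$ edges,
on which every admissible run needs at least
$1/(2\cdot10^5\varepsilon)$ steps. If the test is ignored, the steps
$\Delta_k=2^k$ reach the target within
$\lceil\log_2(1+1/\varepsilon)\rceil$ steps.
\end{Corollary}

\begin{proof}
The upper bounds follow from Proposition~\ref{prop:upper}. For the
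lower bound, take the largest $d$ with $10^{-5}2^{-d}\ge\varepsilon$.
\end{proof}

\begin{Remark}\label{rem:scaling}
For a positive diagonal matrix $T$, the substitution
$(A,w,\mu,v)\mapsto(AT,Tw,T^{-1}\mu,T^{-1}v)$ leaves $u$, $g$, $M$,
$H$ and the weighted norms unchanged. So Theorem~\ref{th:main} also
gives Basis Pursuit instances with unit weights, and other instances
with $\mu^0=(1,\dots,1)$. We do not obtain both normalizations at
once.
\end{Remark}

\begin{Remark}
The constant $1$ on the right of~\eqref{eq:test} is critical.
By~\eqref{eq:ratio} we always have $\|g^k\|_\infty-1<1/\Delta_{k-1}$,
so any larger constant would allow geometrically growing steps. The
proof must therefore estimate $\|g^k\|_\infty-1$ with an exponentially
small loss per step.
\end{Remark}

\section{From the positivity test to a rectifier network}
\label{sec:network}

The network has three parts. A \emph{clock}, made of two routes of
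almost equal length, shifts flow at nearly unit speed for an
exponentially long time. Cascades of \emph{rectifiers} fold this ramp
into triangular waves of period $O(d)$. The waves sweep through rows
of \emph{detectors}, so that at every moment some edge that was almost
extinct is being forced to grow again. By~\eqref{eq:ratio}, an edge
that grows by a huge factor in a step of size $\Delta$ ends with
$|g_e|-1$ extremely close to $1/\Delta$. We shall see that short
intermediate steps cannot remove this obstruction.

\subsection{Parameters and waves}

Put $D=150$. The letters $C$ and $c$ denote positive absolute
constants. We fix an integer $\Gamma$ that is large in terms of these
constants, and then take $d$ large in terms of $\Gamma$. Let
\begin{gather*}
P=1000\,\Gamma^7d,\qquad L=100P,\qquad a_j=2^{d-j}L,\qquad
\eta=\Gamma^7/P=1/(1000d),\\
N=10^4\,2^d,\qquad \zeta=4^{-d},\qquad \omega=2^{-10d},\qquad
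R=2^{20d},\qquad \lambda=2^{-40d}.
\end{gather*}
For $0\le j\le d$ define
$\tau_j(\theta)=a_j-\dist(\theta-a_0,4a_j\mathbb{Z})$. This is a
triangular wave with slopes $\pm1$ and range $[-a_j,a_j]$, and
\begin{equation}\label{eq:fold}
\tau_0(\theta)=\theta\quad(|\theta|\le a_0),\qquad
\tau_{j+1}=|\tau_j|-a_{j+1}.
\end{equation}
The zero sets of $\tau_0,\dots,\tau_{d-1}$ are disjoint subsets of
$2L\mathbb{Z}$, which is the set of turning points of $\tau_d$. Hence:
\begin{enumerate}
\item[(W1)] For each $\theta$, at most one $j<d$ has
$|\tau_j(\theta)|\le P$.
\item[(W2)] If $|\tau_d(\theta)|\le L-P$, then
$|\tau_j(\theta)|\ge P$ for all $j<d$.
\end{enumerate}
We use the phase shifts $\sigma_i=(i-\frac12)P$, $1\le i\le400$. They
satisfy $|\tau_j(\sigma_i)|\ge P/2$ for $j<d$.

\subsection{The network}

A \emph{block} is a graph with two terminals $x,y$ and an internal
forcing of total sum zero. Its \emph{current} is the flow that enters
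at $x$ from outside and leaves at $y$. Its \emph{voltage} is
$u_x-u_y$. To \emph{shift} a block by $b$ is to add the forcing $b$ at
$x$ and $-b$ at $y$. An outside current $Y$ then produces the current
$Y+b$ in the original block.

\paragraph{Diodes}
A diode $x\to y$ of length $\ell$ and parameter $\gamma\in(0,1]$ has
one inner node $o$. It consists of a \emph{switch} edge $xo$ of length
$\ell$ and a \emph{reservoir} edge $yo$ of length $(1-\gamma/2)\ell$,
with supply $R$ at $y$ and demand $R$ at $o$. If its current is $v$,
the switch carries $v$ and the reservoir carries $R-v$. With $g$ and
$g^{\res}$ the gradients on these two edges, its voltage is
\begin{equation}\label{eq:diode}
\ell\big(g-(1-\gamma/2)g^{\res}\big).
\end{equation}

\paragraph{Detectors}
The detector with threshold $\kappa$ consists of a \emph{plus} diode
$x\to y$ and a \emph{minus} diode $y\to x$, of length $\lambda^{d+1}$
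and parameter $\gamma=1$, and is shifted by $-\kappa$. The block
$\Block_d$ is the series connection of the detectors with integer
thresholds $L-3P\le\kappa\le L-2P$.

\paragraph{Rectifiers}
For $j=d-1,\dots,0$, take $\Block_{j+1}$ shifted by $-a_{j+1}$, and
call its terminals $x',y'$. The block $\Block_j$ has new terminals
$x,y$, plus diodes $x\to x'$ and $y'\to y$, and minus diodes $y'\to x$
and $y\to x'$. These four diodes form rectifier $j$. They have length
$\lambda^{j+1}$ and parameter $\gamma=\Gamma/a_j$.

\paragraph{Clock}
A source of supply $2N$ is joined to a sink of demand $2N$ by two
routes. The first is an edge $e_1$ of length $N$ followed by $400$
copies of $\Block_0$ in series, the $i$-th copy being shifted by
$\sigma_i-N-1$. The second is an edge $e_2$ of length $N+2$.

\paragraph{Initial conductivities}
The edges $e_1,e_2$ start at $N$, and all reservoirs start at $R$. In
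copy $i$, define the \emph{nominal input} of a rectifier or detector
as
\[
s(\theta)=\tau_j(\theta+\sigma_i)\ \text{ for rectifier }j,\qquad
s(\theta)=\tau_d(\theta+\sigma_i)-\kappa\ \text{ for detector }\kappa.
\]
In a rectifier, the two switches whose sign is that of $s(0)$ start at
$|s(0)|$, and the other two start at $2^{-\Gamma}/|s(0)|$. In a
detector, the plus switch starts at $\zeta^2$ and the minus switch at
$|s(0)|+1$.

There are $O(d)$ edges, and all numbers have $O(d^2)$ bits. The block
$\Block_j$ with an extra edge $xy$ is a subdivision of $K_4$ in which
one edge is replaced by $\Block_{j+1}$. By induction every block has a
plane drawing with both terminals on the outer face, so the network is
planar.

\section{Analysis of the discrete dynamics}
\label{sec:analysis}

The proof of Theorem~\ref{th:main} needs four lemmas. Throughout this
section $K\le2^d$, all sequences are considered up to index $K$, and
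$0<\Delta_k\le D$ for $k<K$. We write $\delta x_k=x_{k+1}-x_k$.

\subsection{Pairs of diodes}

We say that $x_k$ \emph{averages} $X_k$ if
$(1+\Delta_k)x_{k+1}=x_k+\Delta_kX_{k+1}$. Thus $\mu_e^k$ averages
$|v_e^k|$, and in particular $\mu_e^{k+1}\ge e^{-\Delta_k}\mu_e^k$.

\begin{Lemma}\label{lem:avg}
Let $x_k$ average $X_k$, let $|\delta\psi_k|\le\Delta_k$, and suppose
that $X_k\le\psi_k+b$ for $l<k\le l'$. If $b'\ge b+1$, then
\[
x_k-\psi_k-b'\le(x_l-\psi_l-b')_+\,e^{-c(t_k-t_l)}
\qquad(l\le k\le l').
\]
If $\delta\psi_k\ge0.99\Delta_k$ on this range, the same holds for all
$b'\ge b-0.99$.
\end{Lemma}

\begin{proof}
In both cases
\[
(1+\Delta_k)(x_{k+1}-\psi_{k+1}-b')
\le x_k-\psi_k-b'-\delta\psi_k+\Delta_k(b-b')\le x_k-\psi_k-b',
\]
and $1+\Delta_k\ge e^{c\Delta_k}$ because $\Delta_k\le D$.
\end{proof}

Lower bounds follow by changing signs. Suppose now that we are given
phases $\theta_k$ with
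\begin{equation}\label{eq:phase}
\theta_0=0,\qquad 0.99\Delta_k\le\delta\theta_k\le\Delta_k .
\end{equation}
A \emph{pair} consists of the two diodes of a detector, or of the two
diodes of a rectifier that meet at its terminal $x$. We write
$\mu_k^\pm$, $v_k^\pm$, $g_k^\pm$ for the quantities of its switches
at index $k$, and set
\[
Y_k=v_k^+-v_k^-,\qquad z_k=\mu_k^++\mu_k^-,\qquad
\gamma_k=2-g_k^+-g_k^-,\qquad s_k=s(\theta_k).
\]
Solving for the gradients gives
\begin{equation}\label{eq:g}
g_k^+=\frac{Y_k+(2-\gamma_k)\mu_k^-}{z_k},\qquad
g_k^-=\frac{(2-\gamma_k)\mu_k^+-Y_k}{z_k}.
\end{equation}
The pair is \emph{driven} up to $K$ if, for $0\le k\le K$,
\begin{equation}\label{eq:driven}
|\gamma_k-\gamma|\le\omega,\qquad |Y_k-s_k|\le\Gamma^2,\qquad
|Y_k-s_k|\le\tfrac1{10}\ \text{ whenever }|s_k|\le P .
\end{equation}
The sequence $z_k$ averages $|v_k^+|+|v_k^-|\ge|Y_k|$, and
$z_0\ge\max\{|s_0|,1\}$. For a driven pair, Lemma~\ref{lem:avg}
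therefore gives $z_k\ge|s_k|-\Gamma^2-1$. A passage through
$|s|<\Gamma^2+2$, including the step that enters it, takes time at
most $4\Gamma^2$. Hence
\begin{equation}\label{eq:zmin}
z_k\ge e^{-4\Gamma^2}\qquad(0\le k\le K).
\end{equation}

\subsection{Rectifiers}

In a rectifier, we call the plus switch \emph{on} and the minus switch
\emph{off} when $s_k\ge0$, and conversely when $s_k<0$. The parameter
$\gamma$ is large enough to damp the error made at one zero of $s$
before the next. It is also small enough for the off switch to recover
in bounded time when it is needed again.

\begin{Lemma}\label{lem:rect}
Let a rectifier pair be driven up to $K$. Then $0<g_0^\pm<2$ and
$|v_k^{\off}|\le\Gamma^2/4$ for all $k\le K$. If $k=0$ or
$|s_k|\ge P$, then $|v_k^{\off}|\le\eta$. If $|s_k|,|s_{k+1}|\ge P$,
then
\begin{equation}\label{eq:incr}
|\delta v_k^{\off}|\le\eta\,(3\Delta_k+|\delta Y_k|+2\omega).
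\end{equation}
\end{Lemma}

\begin{proof}
Let $a=a_j$, so that consecutive zeros of $s$ are $2a$ apart,
$\gamma a=\Gamma$, and $\gamma/2\le\gamma_k\le2\gamma$. Put
$p_k=\mu_k^+\mu_k^-$. By~\eqref{eq:ratio} and $1+x\le e^x$,
\begin{equation}\label{eq:plow}
p_{k+1}\ge p_k\exp\big(\Delta_k(|g^+_{k+1}|+|g^-_{k+1}|-2)\big)
\ge p_ke^{-2\gamma\Delta_k}.
\end{equation}
At $k=0$, formula~\eqref{eq:g} gives $1/2<g_0^{\off}<3/2$. Hence
$0<g_0^\pm<2$ and $|v_0^{\off}|\le4/P\le\eta$.

\smallskip
\emph{Step 1: away from the zeros.}
We claim the following for a large absolute constant $C_0$. Let
$b\ge1$ and $\rho\ge C_0b^2$. Consider consecutive indices, starting
at $l$, on which $|s_k|\ge\rho$ and $|Y_k-s_k|\le b$. If
$\big|\mu_l^{\on}-|s_l|\big|\le4b$ and $p_l\le b\rho/4$, then on these
indices
\begin{equation}\label{eq:regular}
\big|\mu_k^{\on}-|s_k|\big|\le4b,\qquad
p_k\le2p_le^{-c\gamma(t_k-t_l)},\qquad
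\mu_k^{\off}\le\frac{4p_l}{|s_k|}\le b,
\end{equation}
and $0<g_k^\pm<2$ for $k>l$.

The sign of $s_k$ is constant on the range, say positive. The third
bound follows from the first two. Assume~\eqref{eq:regular} up to $k$.
By~\eqref{eq:phi}, $v^-_{k+1}$ is the unique solution $x$ of
\[
\varphi_{\mu_k^+}(Y_{k+1}+x)+\varphi_{\mu_k^-}(x)=2-\gamma_{k+1}.
\]
For $0\le x\le2\mu_k^-$, the first term differs from $1$ by at most
$Cb/s_k\le1/(4D)$. The second term increases from $0$ to
$1+1/(1+2\Delta_k)$. So $0<v^-_{k+1}<2\mu_k^-$, both gradients lie in
$(0,2)$, and $\alpha=g^+_{k+1}-1$ satisfies $|\alpha|\le Cb/s_k$. It
follows that $|v^+_{k+1}-s_{k+1}|\le3b$, and Lemma~\ref{lem:avg} gives
the first bound at $k+1$. Furthermore,
\[
\frac{p_k}{p_{k+1}}
=(1-\Delta_k^2\alpha^2)
\Big(1+\frac{\Delta_k\gamma_{k+1}}{1+\Delta_k\alpha}\Big)
\ge\exp\Big(c\gamma\Delta_k-\frac{Cb^2\Delta_k}{s_k^2}\Big).
\]
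By~\eqref{eq:phase}, the sum of $\Delta_k/s_k^2$ over the range is at
most $C/\rho$. This gives the second bound if $C_0$ is large.

\smallskip
\emph{Step 2: approaching a zero.}
Let $l$ be either $0$ or the first index after a zero of $s$ with
$|s_l|\ge\Gamma^5$. We prove by induction over the zeros that
\begin{equation}\label{eq:start}
\begin{gathered}
\big|\mu_l^{\on}-|s_l|\big|\le4\Gamma^2,\qquad p_l\le\Gamma^7/32,\\
p_i\ge2^{-\Gamma}\ \text{ for some $i\le l$ with }t_l-t_i\le2\Gamma^5.
\end{gathered}
\end{equation}
This holds for $l=0$. Assume it at $l$. By symmetry let $s_l<0$, so
that the next zero is crossed upwards. Let $l_1$ and $l_2$ be the last
indices before this zero with $s_k\le-\Gamma^5$ and $s_k\le-\Gamma$,
respectively. Let $l_3$ be the first index after it with
$s_k\ge\Gamma^5$. If $K$ is reached earlier, the argument stops there.
By~\eqref{eq:plow} and~\eqref{eq:start},
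\begin{equation}\label{eq:pmin}
p_k\ge2^{-\Gamma}e^{-2\gamma\cdot3a}\ge e^{-7\Gamma}
\qquad(l\le k\le l_3).
\end{equation}

Apply Step 1 on $[l,l_1]$ with $b=\Gamma^2$ and $\rho=\Gamma^5$. For
$l<k\le l_1$ it gives
\begin{equation}\label{eq:off}
|v_k^{\off}|\le2\mu_k^{\off}\le\Gamma^7/(4|s_k|).
\end{equation}
This is at most $\Gamma^2/4$, and at most $\eta$ when $|s_k|\ge P$.

Consider the final part of $[l,l_1]$, on which $s_k\ge-P$ and $s$
increases. It lasts at least time $P/4$. On this part $p_k\le1$,
because either $p_l=2^{-\Gamma}$, or $t_k-t_l\ge a$ and
$p_k\le\Gamma^7e^{-c\Gamma}$. Both fluxes are positive there, and
$\big|v_k^--|s_k|\big|\le1$. The difference $y_k:=\mu_k^+-\mu_k^-$
averages $|v_k^+|-|v_k^-|$, which here equals $Y_k\le s_k+1/10$. The
deviations at the beginning of this part are $O(\Gamma^2)$, so
Lemma~\ref{lem:avg}, with $b'=2$ and $b'=-0.8$ respectively, yields
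\[
\big|\mu^-_{l_1}-|s_{l_1}|\big|\le4,\qquad y_{l_1}\le s_{l_1}-\tfrac12 .
\]
We can now apply Step 1 on $[l_1,l_2]$ with $b=1$ and $\rho=\Gamma$.
There we get $\big|\mu_k^--|s_k|\big|\le4$, $\mu_k^+\le1$ and
$|v_k^{\off}|\le2$.

\smallskip
\emph{Step 3: crossing the zero.}
We first show that
\begin{equation}\label{eq:mono}
v_k^+\ge0,\qquad y_k\le s_k-\tfrac12\qquad(l_1\le k\le l_3).
\end{equation}
Assume this at $k$. If $v^+_{k+1}<0$, then $g^-_{k+1}>1$, and so
$v^-_{k+1}>\mu_k^-$. This gives $Y_{k+1}<-\mu_k^-<y_k\le s_k-1/2$,
contrary to~\eqref{eq:driven}. Hence $v^+_{k+1}\ge0$ and
$|v^+_{k+1}|-|v^-_{k+1}|\le Y_{k+1}$. Lemma~\ref{lem:avg} now
gives~\eqref{eq:mono} at $k+1$.

By~\eqref{eq:g} and~\eqref{eq:mono},
$z_k(g_k^--1)=y_k-Y_k-\gamma_k\mu_k^+<0$. Thus, for $l_2<k\le l_3$,
\begin{equation}\label{eq:dichotomy}
\begin{cases}
|v_k^-|\le\mu_k^-\le\mu_{k-1}^- &\text{if } g_k^-\ge0,\\
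|v_k^-|\le Y_k &\text{if } g_k^-<0 .
\end{cases}
\end{equation}
Let $i$ be the last index in $[l_2,l_3]$ with $s_i<2$. Then
$\mu_i^-\le C\Gamma$ by~\eqref{eq:dichotomy}, and so
$\mu_i^+\ge e^{-8\Gamma}$ by~\eqref{eq:pmin}.

Suppose that $i<k\le l_3$ and $\mu_k^+<0.6s_k$. By~\eqref{eq:g},
$g_k^+$ is a convex combination of $Y_k/\mu_k^+$ and $2-\gamma_k$, so
$g_k^+\ge3/2$. Therefore
\[
\mu^+_{k-1}\le(1-\Delta_{k-1}/2)\mu_k^+
<0.6(s_k-\Delta_{k-1})\le0.6s_{k-1}.
\]
Iterating back to $i$ gives $e^{-8\Gamma}\le s_ke^{-(s_k-2)/2}$, so
$s_k\le C\Gamma$. For larger $s_k$ we thus have $\mu_k^+\ge0.6s_k$,
and then $g_k^->0$ by~\eqref{eq:g}. Consequently the second case
of~\eqref{eq:dichotomy} occurs only when $s_k\le C\Gamma$. On
$[l_2,l_3]$ we conclude that
\[
\mu_k^-,\ |v_k^-|\le C\Gamma,\qquad
\big|v_k^+-|s_k|\big|\le C\Gamma,\qquad
\big|\mu_k^+-|s_k|\big|\le C\Gamma,
\]
the last bound by Lemma~\ref{lem:avg}. This gives
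$|v_k^{\off}|\le C\Gamma\le\Gamma^2/4$ and $p_{l_3}\le C\Gamma^6$, and
hence the first line of~\eqref{eq:start} at $l_3$.

For the second line, Lemma~\ref{lem:avg} gives $z_k\ge|s_k|-4$ on
$[l_2,l_3]$. The passage through $|s|<5$ takes time at most $11+D$, so
$z_k\ge c$ on this range. There is an index $i'$ in it with
$y_{i'}\le0<y_{i'+1}$. Then $\mu^+_{i'+1}\ge z_{i'+1}/2$ and
$\mu^-_{i'+1}\ge z_{i'}/(2+2D)$. So $p_{i'+1}\ge c\ge2^{-\Gamma}$,
which closes the induction.

\smallskip
\emph{Step 4: increments.}
Let $s_k,s_{k+1}\ge P$, the negative case being symmetric. At both
indices $0<g^-<2$ and $\mu^-\le\eta$. Hence
$|\delta\mu_k^-|\le\eta\Delta_k$. By Step 1,
$|\delta\mu_k^+|=\Delta_k|v^+_{k+1}-\mu^+_{k+1}|\le7\Gamma^2\Delta_k$.
Taking differences in~\eqref{eq:g} gives
\[
z_{k+1}\,\delta g_k^-=(2-\gamma_k)\delta\mu_k^+
-\mu^+_{k+1}\delta\gamma_k-\delta Y_k-g_k^-\delta z_k .
\]
Since $z_{k+1}\ge P/2\ge30\Gamma^2$, we get
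$|\delta g_k^-|\le\Delta_k+|\delta Y_k|+2\omega$. Now~\eqref{eq:incr}
follows from
$\delta v_k^-=g^-_{k+1}\delta\mu_k^-+\mu_k^-\delta g_k^-$.
\end{proof}

\subsection{Detectors}

An \emph{ascending branch} is a maximal interval of phases on which
$s$ increases. For a detector, $s$ rises on such a branch from a value
at most $-2L+3P$ to a value in $[2P,3P]$.

\begin{Lemma}\label{lem:det}
Let a detector be driven up to $K$. Then $|v_k^\pm|\le10L$ for
$k\le K$. Suppose in addition that
\begin{equation}\label{eq:smooth}
|\delta Y_k-\delta s_k|\le\Delta_k/10+2\omega
\quad\text{whenever }|s_k|,|s_{k+1}|\le P,
\end{equation}
and that $\Delta_k\le h$ for all $k<K$, where $149\le h\le150$. If
$\theta_K$ lies on an ascending branch and $3\le s_K<4$, then
\[
g_K^+\ge1+1/h-\zeta .
\]
\end{Lemma}

\begin{proof}
Write $g_k^++g_k^-=1+\xi_k$, where $|\xi_k|\le\omega$.
By~\eqref{eq:driven} we always have $|Y_k-s_k|\le0.1+0.01|s_k|$.

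\smallskip
\emph{Step 1: upper bounds.}
If the two fluxes are not both positive, then
$|v_k^+|+|v_k^-|=|Y_k|$. Otherwise this sum exceeds $|Y_k|$ by
$2\min\{v_k^+,v_k^-\}\le2(\mu_k^+\mu_k^-g_k^+g_k^-)^{1/2}$. In both
cases
\begin{equation}\label{eq:fluxsum}
|v_k^+|+|v_k^-|\le|Y_k|+0.6z_k .
\end{equation}
Hence $(1+0.4\Delta_k)z_{k+1}\le z_k+\Delta_k|Y_{k+1}|$. Since
$|s_k|\le|s_{k+1}|+\Delta_k$, induction gives
\begin{equation}\label{eq:zmax}
z_k\le3|s_k|+10 .
\end{equation}
As $|s_k|\le2L$, the bound $|v_k^\pm|\le10L$ follows. We also note that
\begin{equation}\label{eq:neg}
0.985|s_k|\le-Y_k\le1.015|s_k|,\qquad z_k\le3.5|s_k|
\qquad\text{if }s_k\le-20 .
\end{equation}

\smallskip
\emph{Step 2: the minus switch recovers.}
We claim that $\mu_k^-\ge\frac23|s_k|$ whenever $\theta_k$ lies on an
ascending branch and $-2P\le s_k\le-20$.

Call $k$ \emph{bad} if $s_k\le-20$ and $\mu_k^-<\frac23|s_k|$. The
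index $0$ is not bad. At a bad index, \eqref{eq:g} and~\eqref{eq:neg}
give $g_k^--1=(-Y_k-\mu_k^-+\xi_k\mu_k^+)/z_k\ge1/20$. Thus
\[
\mu^-_{k-1}\le(1-\Delta_{k-1}/20)\mu_k^-<\tfrac23|s_{k-1}|,
\]
so $k-1$ is bad unless $s_{k-1}>-20$.

Let $k$ be the first counterexample to the claim. Going backwards, we
meet only bad indices until we reach an index $i$ with $s_i>-20$ on
the preceding descending branch. Here $t_k-t_i\ge4L-9P=391P$, so
$\mu_i^-\le2Pe^{-19P}$. On the other hand, at most time $8P$ before
$i$ we find either the index $0$ or an ascending index with
$-2P\le s\le-20$. There $\mu^-\ge1$, by the initial condition or by
the minimality of $k$. Hence $\mu_i^-\ge e^{-8P}$, a contradiction.

\smallskip
\emph{Step 3: the plus switch almost dies.}
On the range of Step 2, \eqref{eq:g} and~\eqref{eq:neg} give
\[
-\tfrac34\le\frac{(1-\omega-1.53)\mu_k^-}{z_k}\le g_k^+
\le1+\omega-\frac{0.985}{3.5}\le\tfrac34 .
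\]
So $\mu_k^+\le e^{-c\Delta_{k-1}}\mu^+_{k-1}$ there. On the branch that
contains $\theta_K$, let $l$ be the last index with $s_l\le-20$. If
there is none, the run starts on this branch and we put $l=0$. We
claim that
\begin{equation}\label{eq:dead}
\mu_l^+\le\zeta^2,\qquad z_k\ge-s_k+\tfrac12\quad(l\le k\le K).
\end{equation}
For the second bound we use Lemma~\ref{lem:avg}: the sequence $-z_k$
averages a quantity that is at most $Y_k$, and $Y_k\le s_k+1/10$ once
$s_k\ge-P$. If the run starts on this branch with $s_0\ge-P$, both
bounds hold at $0$ and are preserved as far as claimed. Otherwise the
run traverses $[-P,-20]$. Then $\mu_l^+\le CPe^{-cP}\le\zeta^2$, and
Lemma~\ref{lem:avg} with $b'=-0.8$ gives the second bound. In
particular, $g_k^+>Y_k/z_k>-1$ for $l\le k\le K$.

\smallskip
\emph{Step 4: a large gradient appears.}
Let $\beta=(1-\zeta)/h$ and
\[
q_k=z_k(g_k^+-1)=Y_k+\xi_k\mu_k^--\mu_k^+ .
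\]
When $|s_k|\le20$, both $z_k$ and $|v_k^+|+|v_k^-|$ are at most $70$,
by~\eqref{eq:zmax} and~\eqref{eq:fluxsum}. We claim that
$q_i\ge\beta z_i$ for some $i\in[l,K]$ with $|s_i|\le20$.

Suppose not. Then $|g_k^+|<1+\beta$ for $l<k\le K$, and
by~\eqref{eq:ratio}
\[
\mu_K^+\le\zeta^2\prod_{l\le k<K}(1-\beta\Delta_k)^{-1}\le2\zeta .
\]
Indeed, the first factor, if present, is at most $1/\zeta$, and the
remaining steps add up to at most $25$. But then
$q_K\ge2\ge\beta z_K$, a contradiction.

\smallskip
\emph{Step 5: the large gradient persists.}
Let $i\le k<K$. Since $g^+_{k+1}>-1$, \eqref{eq:ratio} gives
$\delta\mu_k^+\le\Delta_k(q_{k+1})_+$. Together with~\eqref{eq:phase}
and~\eqref{eq:smooth}, this yields
\begin{equation}\label{eq:q}
q_{k+1}+\Delta_k(q_{k+1})_+\ge q_k+\Delta_k/2-142\omega .
\end{equation}
Put $Q_k=q_k-\beta z_k$ and assume inductively that
$Q_k\ge-142\omega(k-i)$. By~\eqref{eq:zmin} and $\omega K\le2^{-9d}$,
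the right side of~\eqref{eq:q} is positive. So $q_{k+1}>0$. Using
$(1+\Delta_k)z_{k+1}\le z_k+70\Delta_k$, we obtain
\[
(1+\Delta_k)Q_{k+1}\ge Q_k+\Delta_k(\tfrac12-70\beta)-142\omega
\ge Q_k-142\omega,
\]
which closes the induction. Finally,
\[
g_K^+-1=\beta+Q_K/z_K\ge\beta-142\cdot2^{-9d}e^{4\Gamma^2}
\ge1/h-\zeta .\qedhere
\]
\end{proof}

\subsection{The whole network}

It remains to verify the hypotheses of the last two lemmas for the
actual iterates. Put
\[
\theta_k=\mu^k_{e_1}-N,\qquad r_k=v^k_{e_1}-\mu^k_{e_1}.
\]

\begin{Lemma}\label{lem:net}
Let $K\le2^d$ and $\Delta_k\le D$ for $k<K$. Then, for $k\le K$,
\[
\mu^k_{e_2}=N-\theta_k,\qquad 0\le\theta_k\le0.015N,\qquad
0.99\le r_k\le1 .
\]
The phases satisfy~\eqref{eq:phase}, and every pair is driven up to
$K$. Every detector satisfies~\eqref{eq:smooth} and
$|Y_0-s_0|\le1/10$.
\end{Lemma}

\begin{proof}
We use induction on $k$ and carry two further assertions. First, in
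each rectifier the two plus diodes have equal fluxes and
conductivities, and so do the two minus diodes. Second, all switch
fluxes and conductivities are at most $B=4^d$ in absolute value, and
all reservoir conductivities lie in $[R-B,R+B]$. The index $0$ is
treated as a step of size zero from $\mu^0$, for
which~\eqref{eq:phi} remains valid.

\smallskip
\emph{The voltages of the blocks are small.}
A potential flow has no directed cycle, so every flux is bounded by
the total supply, which is at most $2^{21d}$. In each pair, choose the
sign whose switch had the larger conductivity at the previous index.
The diodes of either sign of rectifier $j$ join the terminals of
$\Block_j$ to those of $\Block_{j+1}$. By~\eqref{eq:zmin} at the
previous index, the terminals of $\Block_j$ are therefore joined by a
path whose conductivities at index $k$ are at least
$e^{-4\Gamma^2}/(2+2D)$. This path has $O(d)$ edges of length at most
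$\lambda^{j+1}$. Hence the voltage $U_j$ of $\Block_j$ satisfies
\begin{equation}\label{eq:voltage}
|U_j|\le2^{22d}\lambda^{j+1}\le\lambda^j\omega/1000 .
\end{equation}

\smallskip
\emph{The clock.}
We have $v^k_{e_1}+v^k_{e_2}=2N$ and
$Ng^k_{e_1}+\xi=(N+2)g^k_{e_2}$, where $|\xi|\le\omega$
by~\eqref{eq:voltage}. If one of the two fluxes were nonpositive, the
other edge would have gradient greater than $1$, which is impossible.
So both are positive, the two conductivities still add up to $2N$, and
$\theta_k-\theta_{k-1}=\Delta_{k-1}r_k$. Substituting
$g^k_{e_1}=1+r_k/(N+\theta_k)$ and $g^k_{e_2}=1-r_k/(N-\theta_k)$
gives
\[
r_k=\Big(1-\frac\xi2\Big)\frac{N^2-\theta_k^2}{N^2+N+\theta_k}.
\]
We deduce in turn that $r_k>0$, $\theta_k\ge0$, $r_k\le1$,
$\theta_k\le t_k\le0.015N$ and $r_k\ge0.99$. The same formula gives
$|r_k-r_{k-1}|\le\Delta_{k-1}/N+\omega$.

\smallskip
\emph{The loop equation.}
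Consider a pair for which $|Y_k|\le B$ is already known. Sum the
voltages~\eqref{eq:diode} around the loop formed by the pair and, in
the case of a rectifier, the block that it feeds.
By~\eqref{eq:voltage},
\begin{equation}\label{eq:loop}
\big|g_k^++g_k^--(1-\gamma/2)(g_k^{\res,+}+g_k^{\res,-})\big|
\le\omega/1000 .
\end{equation}
If both $v_k^\pm>B$, then $g_k^\pm>1$ and $g_k^{\res,\pm}<1$, so the
expression inside the absolute value exceeds $\gamma>\omega$. If both
$v_k^\pm<-B$, it is less than $-1$. Hence $|v_k^\pm|\le2B$, and so
$|g_k^{\res,\pm}-1|\le3B/(R-B)$. Now~\eqref{eq:loop} gives
$|\gamma_k-\gamma|\le\omega$.

In a rectifier, the two diodes at the terminal $y$ have the same
difference of currents and the same sum of voltages as those at $x$.
They also have the same previous conductivities. By~\eqref{eq:phi}
and~\eqref{eq:diode}, the voltage of a diode is a strictly increasing
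function of its current. The corresponding currents therefore
coincide, and the current of $\Block_{j+1}$ is $v_k^++v_k^--a_{j+1}$.

\smallskip
\emph{The cascade.}
Fix a copy $i$. Let $E^j_k$ be the current of $\Block_j$ minus
$\tau_j(\theta_k+\sigma_i)$. Since $0\le\theta_k+\sigma_i\le a_0$,
\eqref{eq:fold} gives
\begin{equation}\label{eq:error}
E^0_k=r_k-1,\qquad E_k^{j+1}=\pm E_k^j+2v_k^{\off},
\end{equation}
where the sign is that of the on switch of rectifier $j$, and
$v_k^{\off}$ is its off flux.

We proceed in the order $j=0,\dots,d$. Suppose that rectifiers
$0,\dots,j-1$ are driven up to $k$. By Lemma~\ref{lem:rect} and (W1),
\[
|E_k^j|\le0.01+2d\eta+\Gamma^2/2\le\Gamma^2 .
\]
The term $\Gamma^2/2$ is absent if $k=0$, or if all the earlier
rectifiers have $|s_k|\ge P$. In these cases $|E_k^j|\le1/10$. By (W1)
for $j<d$, and by (W2) for $j=d$, the second case applies whenever a
pair of level $j$ has $|s_k|\le P$. For these pairs $Y_k-s_k=E^j_k$,
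so $|Y_k|\le B$, and the loop equation completes~\eqref{eq:driven}.
Lemmas~\ref{lem:rect} and~\ref{lem:det} bound all switch fluxes by
$a_0+10L\le B$. The bounds on the conductivities follow by averaging.
This closes the induction on $k$.

\smallskip
\emph{Increments.}
Suppose that a detector has $|s_k|,|s_{k+1}|\le P$. By (W2),
\eqref{eq:incr} applies to all rectifiers of its copy, and the signs
in~\eqref{eq:error} are the same at both indices. The numbers
$F_j=|\delta E_k^j|+4\Delta_k+2\omega$ then satisfy
$F_{j+1}\le(1+2\eta)F_j$ and $F_0\le(4+1/N)\Delta_k+3\omega$. Since
$(1+2\eta)^d\le1.003$, we obtain~\eqref{eq:smooth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{The steps.}
Define $h_k$ by $1/h_k=1/149-k\zeta$. For $k\le2^d+1$ this sequence is
increasing and lies in $[149,150]$. We show by induction that an
admissible run has $\Delta_K<h_{K+1}$ for all $K\le2^d$.

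By the induction hypothesis all earlier steps are at most $h_K$, so
Lemma~\ref{lem:net} applies. The shifts $\sigma_i$ are $P$ apart and
fill a period $4L=400P$ of $\tau_d$. Hence, for some $i$, the point
$\theta_K+\sigma_i$ lies on an ascending branch of $\tau_d$ and
\[
L-3P+3\le\tau_d(\theta_K+\sigma_i)<L-2P+3 .
\]
One detector of copy $i$ then has $3\le s_K<4$. Lemma~\ref{lem:det}
gives
\begin{equation}\label{eq:dual}
\|g^K\|_\infty-1\ge1/h_K-\zeta=1/h_{K+1},
\end{equation}
and the test~\eqref{eq:test} forces $\Delta_K<h_{K+1}$.

\smallskip
\emph{The errors.}
The edges other than $e_1,e_2$ have total length less than $2^{-39d}$.
A nonzero flux on $e_2$ can thus be rerouted at a profit, so
$v^*_{e_2}=0$ and $v^*_{e_1}=2N$. An optimal flow has no directed
cycle, so its entries are at most $2^{21d}$ in absolute value. Hence
$2N^2\le\opt\le2N^2+1$. For $k\le2^d$, Lemma~\ref{lem:net} gives
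$v^k_{e_2}=N-\theta_k-r_k\ge0.98N$. Therefore
\[
\|v^k\|_{1,w}\ge2N^2+1.96N,\qquad \|v^k-v^*\|_{1,w}\ge1.96N^2,
\]
which completes (ii).

\smallskip
\emph{The initial data.}
The edges $e_1,e_2$ contribute $2N^2\log2+2N$ to $H(\mu^0)$. The other
edges have $16^{-d}\le\mu_e^0\le R$ and contribute at most $1$ in
total. So $H(\mu^0)\le\opt$. At $k=0$ the gradients on $e_1$, $e_2$
and the reservoirs are close to $1$, and those on the rectifier
switches lie in $(0,2)$. For a detector, \eqref{eq:g} and
Lemma~\ref{lem:net} give
\[
|g_0^\pm|\le1+\omega+\frac{|s_0|+0.1}{|s_0|+1}<2 .
\]
This proves (i).

\smallskip
\emph{The Newton matrix.}
To obtain (iii), subdivide every edge $e$ into two halves of length
$w_e/2$ and initial conductivity $\mu_e^0$, and delete from the
incidence matrix the row of an original node. The two halves carry the
same flux, so they have the conductivities and gradients of the
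undivided edge at every index. Planarity, (i) and (ii) are preserved.
The diagonal entry of $M$ at the midpoint of $e$ is
$4(1+\Delta_k)\mu_e^k/\big(w_e(D_2)_{ee}\big)$. If $M$ is positive
definite, all these entries are positive, and so~\eqref{eq:test}
holds.
\end{proof}

\begin{Remark}
In the experiments of~\cite{FCP}, the rate of change of $\mu$, the
flux error and the dual error $\big|\|g^k\|_\infty-1\big|$ are nearly
proportional. On our instances the first, measured in the weighted
norm, separates exponentially from the other two. For an admissible
run and $k<2^d$, Lemma~\ref{lem:net} gives
\[
\frac{\|\mu^{k+1}-\mu^k\|_{1,w}}{\Delta_k\|\mu^k\|_{1,w}}
\le\frac{2N+3}{2N^2}\le2^{-d}.
\]
At the same time the relative flux error is at least $0.9$, and the
dual error is at least $1/150$ by~\eqref{eq:dual}. A stopping test
based on the rate of change can end such a run early only by returning
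a wrong flux.
\end{Remark}

\section{Conclusions}

Backward Euler for PD is well posed for every step size, but the
requirement that Newton's method start from the previous iterate with
a positive definite matrix imposes a step limit of its own. In the
worst case over networks and initial conductivities, this limit is an
absolute constant for exponentially many steps. In the setting of
Corollary~\ref{cor:tight}, no rule that obeys it improves on the order
$1/\varepsilon$ of a constant step.

The constants in the construction are very large, and the result does
not conflict with the good behavior seen on random benchmarks. It
shows that a polynomial worst-case bound needs more than a better
step-size rule. One could restrict the initial conductivities, since
our examples do not combine unit weights with a uniform start. One
could also change the Newton initialization. For instance, replacing
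$u^k$ by $u^k/\max\{1,\|g^k\|_\infty\}$ makes $D_2$ positive for every
step size, and we make no claim about the number of Newton iterations
needed from that point.

\begin{thebibliography}{99}

\bibitem{ABGJ}
X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig,
\emph{Log-barrier interior point methods are not strongly polynomial},
SIAM J. Appl. Algebra Geom., 2 (2018); arXiv:1708.01544.

\bibitem{BBKKM}
R.~Becker, V.~Bonifaci, A.~Karrenbauer, P.~Kolev, and K.~Mehlhorn,
\emph{Two results on slime mold computations},
Theoret. Comput. Sci., 773 (2019); arXiv:1707.06631.

\bibitem{B}
V.~Bonifaci,
\emph{A Laplacian approach to $\ell_1$-norm minimization},
Comput. Optim. Appl., 79 (2021); arXiv:1901.08836.

\bibitem{BMV}
V.~Bonifaci, K.~Mehlhorn, and G.~Varma,
\emph{Physarum can compute shortest paths},
J. Theoret. Biol., 309 (2012); arXiv:1106.0423.

\bibitem{FB}
E.~Facca and M.~Benzi,
\emph{Fast iterative solution of the optimal transport problem on
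graphs}, SIAM J. Sci. Comput., 43 (2021); arXiv:2009.13478.

\bibitem{FCP}
E.~Facca, F.~Cardin, and M.~Putti,
\emph{Physarum dynamics and optimal transport for basis pursuit},
arXiv:1812.11782 (2018).

\bibitem{P}
R.~Polyak,
\emph{Modified barrier functions (theory and methods)},
Math. Programming, 54 (1992).

\bibitem{PT}
R.~Polyak and M.~Teboulle,
\emph{Nonlinear rescaling and proximal-like methods in convex
optimization}, Math. Programming, 76 (1997).

\bibitem{SV}
D.~Straszak and N.~K. Vishnoi,
\emph{IRLS and slime mold: equivalence and convergence},
arXiv:1601.02712 (2016).

\bibitem{TKN}
A.~Tero, R.~Kobayashi, and T.~Nakagaki,
\emph{A mathematical model for adaptive transport network in path
finding by true slime mold}, J. Theoret. Biol., 244 (2007).

\bibitem{Z}
N.~Zadeh,
\emph{A bad network problem for the simplex method and other minimum
cost flow algorithms}, Math. Programming, 5 (1973).

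\end{thebibliography}

\end{document}
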